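\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KLh}{\widehat{KL}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Variance Bounds for KL Divergence Estimation\\ with a Logistic Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler (KL) divergence is often estimated by fitting a logistic discriminator to $m$ samples from each distribution and averaging its logit. Ghimire, Masoomi and Dy proposed to reduce the variance of this estimate by controlling the discriminator's norm in the reproducing kernel Hilbert space (RKHS) of a learned kernel. We determine how much such control can deliver, for exact minimizers and in the worst case over pairs of distributions. We show that 1) learning between just two smooth kernels can keep the variance from vanishing; 2) for a uniformly bounded convex class with a convex penalty and sup-norm entropy $O(\eta^{-\alpha})$, the variance is $O(1/m)$ if $\alpha<2$ and $O(m^{-1/2-1/\alpha})$ if $\alpha>2$, and both orders are attained; and 3) for one bounded kernel with penalty $\lambda\|f\|^2$, where $\lambda$ is small and at least $\lambda_0/m$, the worst-case variance has order $\min\{(\lambda^2m\log(1/\lambda))^{-1},(\lambda^2m)^{-2/3}\}$. At the proposed value $\lambda=\lambda_0/m$ this is $m^{2/3}$. The extremal examples in 2) and 3) may depend on $m$.
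\end{abstract}

\section{Introduction}

A classifier that separates samples of $P$ from samples of $Q$ also gives an estimate of $KL(P\|Q)$, namely the average of its logit over the samples of $P$ \cite{avb,sonderby}. This estimate can change greatly from one run to the next. Ghimire, Masoomi and Dy \cite{gmd} attributed the fluctuation to the complexity of the discriminator. They placed the discriminator in the RKHS of a learned kernel and penalized its norm. They then bounded, by covering numbers, the gap between the sample average and the population average of the fitted logit. Assuming for illustration that the estimate is Gaussian, they converted this into a variance bound \cite[Theorem 3]{gmd}.

How small is the variance really? The question is peculiar to this estimator. When an estimator reports the optimal \emph{value} of a bounded training objective, one sample can change it by only $O(1/m)$, so its variance is $O(1/m)$ for every class. Here one quantity is optimized and another is reported. The variance therefore depends on how the optimizer moves.

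We answer the question in three settings. If the family of kernels is not convex, low complexity does not make the variance vanish. For bounded convex classes, complexity has no effect on the order of the variance until the entropy exponent reaches $2$, and we find its exact effect beyond that point. For one kernel controlled only by the penalty, we find the worst-case variance up to constants. With $\lambda\ge\lambda_0/m$, it tends to zero exactly when $\lambda\sqrt{m\log m}\to\infty$. None of the results assumes that the estimate is Gaussian or that the class contains the true log ratio.

\section{Related Work}

Restricting a discriminator to an RKHS in order to reduce variance was proposed in \cite{gmd,ggw,sreekar}. The variance bound of \cite{gmd} has order $m^{-2/(2+\alpha)}$, where $\alpha<2$ is the entropy exponent of an RKHS ball. Nguyen et al.\ \cite{nwj} and Sreekumar and Goldfeld \cite{sg} proved error rates for estimators that report the optimal value. Song and Ermon \cite{song} and McAllester and Stratos \cite{ms} showed limitations of estimators built from lower bounds on the divergence. The average logit is not such a lower bound.

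For a bounded convex class, the variance can be bounded through the squared error of the empirical minimizer. The classical rates for that error are $m^{-2/(2+\alpha)}$ for $\alpha<2$ and $m^{-1/\alpha}$ for $\alpha>2$ \cite{bm}. Kur et al.\ \cite{kpr} showed, under additional conditions in random design, that the variance of the whole least squares fit is at most of the minimax order. Chatterjee \cite{chatterjee} discovered that a scalar statistic of the fit can concentrate faster than the fit converges. Van de Geer and Wainwright \cite{vw} obtained fluctuations of order $m^{-1/2}$ for fixed design and Gaussian noise. For general sampling, their bound on the fluctuation of the root excess risk is of order $(s_0^2/m)^{1/4}$ up to logarithms, where $s_0$ is the rate of convergence. This exceeds $m^{-1/2}$ in nonparametric problems. For the average logit, our Theorem~\ref{thm:convex} reaches $m^{-1/2}$ under general sampling whenever $\alpha<2$. Without an entropy condition it gives $m^{-1/4}$, the scale of those earlier arguments, and our contribution in that case is the matching example.

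For one kernel, uniform stability \cite{be} and the Efron--Stein inequality give variance $O(1/(\lambda^2m))$. This is the best distribution-free bound we know of. Self-concordance \cite{bach} gives finer results in terms of problem-dependent curvature, and we use it in one step.

Our main tool is Marton's coupling \cite{marton}, with the two-sided cost bound found in \cite{samson} and \cite[Chapter 8]{blm}. The new step is to apply it to the optimality conditions of the two fits. The harm done by non-convex classes with two optima is classical \cite{lbw}. The example in Theorem~\ref{thm:convexlow} combines the small bumps of \cite{bm} with the known fact that a non-convex Lipschitz function on the $m$-cube can fluctuate by $m^{1/4}$ \cite{lt}.

\section{Families of Kernels}

Let $\K$ be a family of measurable kernels with separable RKHSs and $K(x,x)\le1$. Put
\[
\|f\|_\K=\inf_{K\in\K}\|f\|_{\mathcal H_K},\qquad\text{so that}\qquad \|f\|_\infty\le\|f\|_\K .
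\]
The discriminator of \cite{gmd} is $f(x)=\int g(w)\,\phi_\theta(x)^Tw\,d\tau(w)$, with a Gaussian measure $\tau$ that we scale to be standard. Thus $f=v^T\phi_\theta$ with $v=\int g(w)w\,d\tau$. By Bessel's inequality $\|g\|_{L_2(\tau)}\ge|v|$, with equality for linear $g$. If linear $g$ are allowed, their penalty $\|g\|^2$ therefore acts as $\|f\|_\K^2$ for the family of kernels $\phi_\theta(x)^T\phi_\theta(x')$.

If $\K$ is convex, then so is $\|\cdot\|_\K^2$. Indeed, $t\,v^T\phi+(1-t)\,v'^T\phi'$ has coefficient vector $(\sqrt t\,v,\sqrt{1-t}\,v')$ in the features $(\sqrt t\,\phi,\sqrt{1-t}\,\phi')$, whose kernel is $tK+(1-t)K'$. This concatenation preserves a Lipschitz bound on the features, but it increases the width.

\section{Problem Formulation and Contribution}

\textbf{The Estimator:} The sample $S=(x_1,\dots,x_{2m})$ has independent entries $x_i\sim\mu_i$. For $i\le m$ we have $\mu_i=P$ and $y_i=1$. For $i>m$ we have $\mu_i=Q$ and $y_i=-1$. Let $\sigma$ be the sigmoid, $\rho(t)=-\log\sigma(t)$ and $\ell_i(f,x)=\rho(y_if(x))$. Given a class $\F$ and a penalty $\Omega$, define
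\begin{equation}\label{eq:est}
L_S(f)=\frac1m\sum_{i=1}^{2m}\ell_i(f,x_i)+\Omega(f),\qquad
f_S\in\operatorname*{argmin}_{f\in\F}L_S(f),\qquad
\KLh(S)=\frac1m\sum_{i=1}^mf_S(x_i).
\end{equation}
We assume that minimizers exist and are chosen measurably. If $\F$ and $\Omega$ are convex, strict convexity of $\rho$ makes $\KLh$ independent of the choice. The objective of \cite{gmd} has $\Omega=\lambda\|\cdot\|_\K^2$ with $\lambda=\lambda_0/m$.

\medskip\noindent\textbf{Sources of Variance:} Write $Pf=\int f\,dP$. Then
\[
\KLh-\E\KLh=(\KLh-Pf_S)+(Pf_S-\E\KLh).
\]
Theorem 2 of \cite{gmd} concerns the first term, and the proof of their Theorem 3 uses $Pf_S$ as the mean of the estimate. But $Pf_S$ is random, and it carries the variance in all our examples.

\medskip\noindent\textbf{Summary of Technical Contributions:} Table~\ref{tab} lists the results. We construct the coupling in Section~\ref{sec:coupling}, prove the upper bounds in Section~\ref{sec:upper}, and match them in Section~\ref{sec:lower}. The letters $c,C$ denote positive constants, absolute unless we say otherwise. We use the Efron--Stein inequality in the form $\Var F\le\sum_i\E(F-F_i)^2$, where $F_i$ is any square-integrable function of the sample without $x_i$ \cite[Theorem 3.1]{blm}.

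\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Discriminator & From error rates or stability & Worst-case variance\\
\midrule
Two kernels, bounded norm & $1$ & $1$\\
Bounded convex, $\alpha<2$ & $m^{-2/(2+\alpha)}$ & $m^{-1}$\\
Bounded convex, $\alpha>2$ & $m^{-1/\alpha}$ & $m^{-1/2-1/\alpha}$\\
Bounded convex, any entropy & $1$ & $m^{-1/2}$\\
One kernel, small $\lambda\ge\lambda_0/m$ & $(\lambda^2m)^{-1}$ & $\min\{(\lambda^2m\log\frac1\lambda)^{-1},(\lambda^2m)^{-2/3}\}$\\
One kernel, $\lambda=\lambda_0/m$ & $m$ & $m^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Orders of $\Var\KLh$. Each entry in the last column is both an upper and a lower bound.}\label{tab}
\end{table}

\section{Constructing a Coupled Sample}\label{sec:coupling}

To show that an event cannot shift the estimate much, we edit an ordinary sample until the event occurs. Let $\mu=\bigotimes_i\mu_i$, and let $\mathcal A$ be an event with $\mu(\mathcal A)\ge e^{-\kappa}$. Under $\mu(\cdot\mid\mathcal A)$, let $h_i$ be the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$, with respect to $\mu_i$. Define $\tau_i\ge0$ and probability measures $\nu_i^\pm$ by
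\[
\tau_i\nu_i^+=(h_i-1)_+\,\mu_i,\qquad \tau_i\nu_i^-=(1-h_i)_+\,\mu_i,
\]
taking $\nu_i^\pm=\mu_i$ if $\tau_i=0$.

Draw $S'=(x_i')\sim\mu$ and build $S$ one entry at a time. With probability $p_i=(1-h_i(x_i'))_+$ draw $x_i\sim\nu_i^+$, and otherwise set $x_i=x_i'$. Let
\[
D=\{i:x_i\ne x_i'\},\qquad q_i=\Big(1-\frac1{h_i(x_i)}\Big)_+,\qquad k_i=\int\frac{(h_i-1)^2}{\max(1,h_i)}\,d\mu_i .
\]
Let $\G_i$ be the $\sigma$-field generated by $(x_j,x_j')_{j\le i}$. The next lemma is known \cite{marton,samson,blm}. We include the proof because we need both conditional laws.

\begin{lemma}\label{lem:coupling}
The sample $S$ has law $\mu(\cdot\mid\mathcal A)$, and the following hold.
\begin{enumerate}
\item[(a)] Given all of $S$, the point $x_i'$ has law $(1-q_i)\delta_{x_i}+q_i\nu_i^-$.
\item[(b)] Given all of $S'$ and $x_1,\dots,x_{i-1}$, the point $x_i$ has law $(1-p_i)\delta_{x_i'}+p_i\nu_i^+$.
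\item[(c)] For bounded $\psi$, $\E[p_i\psi(x_i')\mid\G_{i-1}]=\tau_i\nu_i^-\psi$ and $\E[q_i\psi(x_i)\mid\G_{i-1}]=\tau_i\nu_i^+\psi$.
\item[(d)] $\sum_i\E(p_i^2+q_i^2)=\sum_i\E k_i\le2\kappa$ and $\E|D|=\sum_i\E p_i\le2\sqrt{m\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is the construction. Given $\G_{i-1}$, the law of $(x_i',x_i)$ is $\min(1,h_i)\mu_i$ on the diagonal plus $\tau_i\,\nu_i^-\otimes\nu_i^+$. This law also factors as $h_i(x_i)\mu_i(dx_i)$ times the kernel in (a), and that kernel depends only on $x_1,\dots,x_i$. Multiplying over $i$ gives the law of $S$ and part (a). Integrating against the two marginals gives (c) and $\E[p_i^2+q_i^2\mid\G_{i-1}]=k_i$.

Taylor's formula gives $h\log h-h+1\ge(h-1)^2/(2\max(1,h))$. By the chain rule for relative entropy, $\sum_i\E k_i\le2\log(1/\mu(\mathcal A))\le2\kappa$. The last claim follows by Cauchy--Schwarz.
\end{proof}

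\section{Variance Analysis and Control}\label{sec:upper}

\textbf{Assumptions:} Each upper bound uses one of the following. Neither restricts $P$ or $Q$.
\begin{enumerate}
\item[A1.] $\F$ is convex, $\Omega$ is finite and convex on $\F$, and $\|f\|_\infty\le M$ for all $f\in\F$.
\item[A2.] $\F$ is the whole RKHS of one kernel with $K(x,x)\le1$, and $\Omega(f)=\lambda\|f\|^2$, where $\lambda_0/m\le\lambda\le1/2$ for a constant $\lambda_0>0$.
\end{enumerate}

\subsection{Complexity Alone Does Not Control the Variance}

We first show that convexity cannot be dropped from A1. The same example shows that the Gaussian hypothesis cannot simply be deleted from \cite[Theorem 3]{gmd}.

\begin{proposition}\label{prop:two}
On $[0,1]$, let $\K$ consist of the kernels $xx'$ and $(1-x)(1-x')$. Let $\F=\{\|f\|_\K\le1\}$ and $\Omega=\lambda_m\|\cdot\|_\K^2$, where $0\le\lambda_m\to\lambda<\infty$. Let $P$ and $Q$ be Bernoulli with means $2/3$ and $1/3$. Then $\Var\KLh\to v_\lambda^2/4$, where $v_\lambda\in(0,\log2]$ minimizes $\frac23\rho(v)+\frac13\rho(-v)+\lambda v^2$.
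\end{proposition}

\begin{proof}
Let $\hat p,\hat q$ be the two sample means, and put
\[
\Gamma(a,b)=(a+b)\log2-\min_{|v|\le1}\{a\rho(v)+b\rho(-v)+\lambda_mv^2\}.
\]
The first kernel improves on $L_S(0)$ by $\Gamma(\hat p,\hat q)$, and the second by $\Gamma(1-\hat q,1-\hat p)$. Both arguments tend to $(2/3,1/3)$, and they differ by $(\hat p+\hat q-1)(1,1)$. Near that point the minimizing $v$ is close to $v_\lambda$, and
\[
(\partial_a+\partial_b)\Gamma=2\log2-\rho(v)-\rho(-v)<0 .
\]
So the first kernel wins if $\hat p+\hat q<1$ and the second wins if $\hat p+\hat q>1$. Each case has probability tending to $1/2$. The estimate is bounded, and it approaches $2v_\lambda/3$ in the first case and $-v_\lambda/3$ in the second.
\end{proof}

\subsection{Bounding the Variance for Convex Classes}

Let $\mathcal N(\eta)$ be the least number of sup-norm balls of radius $\eta$ that cover $\F$, and put
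\[
\varepsilon_m=\inf_{0<\zeta\le M}\Big\{\zeta+\frac1{\sqrt m}\int_\zeta^M\sqrt{\log\mathcal N(\eta)}\,d\eta\Big\}.
\]
We always have $\varepsilon_m\le M$. If $\log\mathcal N(\eta)=O(\eta^{-\alpha})$, then $\varepsilon_m$ is $O(m^{-1/2})$ for $\alpha<2$, $O(m^{-1/2}\log m)$ for $\alpha=2$, and $O(m^{-1/\alpha})$ for $\alpha>2$. The next lemma is Dudley's chaining \cite{dudley}, combined with a self-normalized supermartingale of the kind used in \cite{delyon}.

\begin{lemma}\label{lem:chain}
For each bounded measurable $f$, let $d_1(f),\dots,d_{2m}(f)$ be martingale differences for $(\G_i)$. Suppose that $|d_i(f)-d_i(g)|\le w_i\|f-g\|_\infty$ and $\sum_i\E w_i^2\le W^2$. Then every random element $u$ of $\F$ satisfies $\E\sum_id_i(u)\le CW\sqrt m\,\varepsilon_m$.
\end{lemma}

\begin{proof}
We have $e^{t-t^2}\le1+t+t^2$ for all real $t$. For $t\ge-1/2$ this follows from $t-t^2\le\log(1+t)$. For $t<-1/2$ the number $3/4$ separates the two sides.

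Put $U=\sum_i(w_i^2+\E[w_i^2\mid\G_{i-1}])$. If $e_i$ are martingale differences with $|e_i|\le\eta w_i$, then
\[
\E[e^{\theta e_i-\theta^2e_i^2}\mid\G_{i-1}]\le\exp(\theta^2\E[e_i^2\mid\G_{i-1}]),
\]
and hence $\E\exp(\theta\sum_ie_i-\theta^2\eta^2U)\le1$. Apply Jensen's inequality, use $\E U\le2W^2$, and optimize $\theta$. The expected maximum of $N$ such sums is then at most $2\eta W\sqrt{2\log N}$.

Fix $\zeta$. Take minimal nets at the scales $\eta_j=2^{-j}M$, using $\{0\}$ for $j=0$. Stop at the last $j\ge0$ with $\eta_{j+1}\ge\zeta$, or at $j=0$ if there is none. The final scale is at most $4\zeta$. Telescope $\sum_id_i(u)$ along the approximations of $u$. The term at $0$ has mean zero. At level $j$ there are at most $\mathcal N(\eta_j)^2$ links, each of length at most $3\eta_j$. They contribute at most
\[
12W\eta_j\sqrt{\log\mathcal N(\eta_j)}\le24W\int_{\eta_{j+1}}^{\eta_j}\sqrt{\log\mathcal N(\eta)}\,d\eta .
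\]
The remainder contributes at most $4\zeta\sum_i\E w_i\le4\zeta W\sqrt{2m}$.
\end{proof}

\begin{theorem}\label{thm:convex}
Under A1, for every $\kappa>0$, with probability at least $1-2e^{-\kappa}$,
\begin{equation}\label{eq:tail}
|\KLh-\E\KLh|\le C\Big(e^M\sqrt{\kappa/m}+\sqrt{e^M\varepsilon_m}\,(\kappa/m)^{1/4}\Big).
\end{equation}
Consequently,
\[
\Var\KLh\le C\Big(\frac{e^{2M}}m+\frac{e^M\varepsilon_m}{\sqrt m}\Big).
\]
\end{theorem}

\begin{proof}
Take any event $\mathcal A$ with $\mu(\mathcal A)\ge e^{-\kappa}$, and the coupling of Section~\ref{sec:coupling}. Put $u=f_S$, $u'=f_{S'}$ and $\|f\|_S^2=\frac1m\sum_{i\le2m}f(x_i)^2$. Let
\[
B^2=\E\big(\|u-u'\|_S^2+\|u-u'\|_{S'}^2\big).
\]
On $[-M,M]$ we have $\rho''\ge e^{-M}/4$. Optimality of $u$ over a convex set therefore gives $L_S(u')-L_S(u)\ge e^{-M}\|u-u'\|_S^2/8$. Add the corresponding inequality for $S'$. The penalties cancel, and
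\[
\frac{me^{-M}}8B^2\le\E\sum_i[\ell_i(u,x_i')-\ell_i(u,x_i)]+\E\sum_i[\ell_i(u',x_i)-\ell_i(u',x_i')].
\]
The fit $u$ is a function of $S$, and $u'$ is a function of $S'$. Write $\nu\ell_i(f)=\int\ell_i(f,x)\,d\nu(x)$. By Lemma~\ref{lem:coupling}(a) and (b), the right side equals
\begin{equation}\label{eq:mid}
\E\sum_iq_i[\nu_i^-\ell_i(u)-\ell_i(u,x_i)]+\E\sum_ip_i[\nu_i^+\ell_i(u')-\ell_i(u',x_i')].
\end{equation}
This step produces the gain. The indicator vector of $D$ can have Euclidean norm of order $(m\kappa)^{1/4}$, and it has been replaced by weights whose norm is of order $\sqrt\kappa$.

Define
\[
d_i(f)=q_i\,\nu_i^-\ell_i(f)-p_i\,\ell_i(f,x_i'),\qquad d_i'(f)=p_i\,\nu_i^+\ell_i(f)-q_i\,\ell_i(f,x_i).
\]
By Lemma~\ref{lem:coupling}(c), both are martingale differences for fixed $f$. Since $\rho$ is $1$-Lipschitz, Lemma~\ref{lem:chain} applies to both with $w_i=p_i+q_i$ and $W^2=4\kappa$. Expression \eqref{eq:mid} equals
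\[
\E\sum_i\Big\{d_i(u)+d_i'(u')+p_i[\ell_i(u,x_i')-\ell_i(u',x_i')]+q_i[\ell_i(u',x_i)-\ell_i(u,x_i)]\Big\}.
\]
The first two terms contribute at most $C\sqrt{m\kappa}\,\varepsilon_m$. By Cauchy--Schwarz and Lemma~\ref{lem:coupling}(d), the last two contribute at most $\sqrt{2m\kappa}\,B$. Thus $B^2\le Ce^M\sqrt{\kappa/m}\,(\varepsilon_m+B)$, so $B$ obeys the bound in \eqref{eq:tail}.

Next, $|\KLh(S)-\KLh(S')|\le\|u-u'\|_S+2M|D|/m$. Taking expectations gives
\[
\big|\E_\mu[\KLh\mid\mathcal A]-\E_\mu\KLh\big|\le B+4M\sqrt{\kappa/m}\le t,
\]
where $t$ is the right side of \eqref{eq:tail} with a suitable $C$. This inequality fails for each of the events $\{\pm(\KLh-\E\KLh)>t\}$, so each has probability less than $e^{-\kappa}$. Integrating the tail bound gives the variance bound.
\end{proof}

\subsection{Control by the Penalty Alone}

Under A2 the logit is unbounded, and the loss may have almost no curvature. Define
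\[
V(\lambda,m)=\min\Big\{\frac1{\lambda^2m\log(1/\lambda)},\ \frac1{(\lambda^2m)^{2/3}}\Big\}.
\]

\begin{theorem}\label{thm:ridge}
Under A2, $\Var\KLh\le CV(\lambda,m)$, where $C$ depends only on $\lambda_0$. The same bound holds for $\Var\ip w{f_S}$ whenever $w$ is fixed and $\|w\|\le1$. In particular, it holds for the logit at any fixed point.
\end{theorem}

\begin{proof}
Constants may depend on $\lambda_0$. Put $z_i=y_iK(x_i,\cdot)$ and $F=\ip w{f_S}$. Comparison with $f=0$ gives
\begin{equation}\label{eq:apriori}
\sum_i\rho(\ip{f_S}{z_i})\le2m,\qquad\|f_S\|^2\le2/\lambda .
\end{equation}
The function $mL_S$ is $2\lambda m$-strongly convex. So deleting one term moves its minimizer by at most $\eta=1/(2\lambda m)\le C$, and replacing one point moves it by at most $2\eta$. Let $\mathcal R(f)=P\rho(f)+Q\rho(-f)$. Exchanging a training point with a test point, as in \cite{be}, gives $\E\mathcal R(f_S)\le2+4\eta\le C$.

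\medskip\noindent\emph{Step 1: $\Var F\le Ct^2$, where $t=(\lambda^2m)^{-1/3}$.}
Take $\kappa\ge1$ and the coupling for an event $\mathcal A$ of probability at least $e^{-\kappa}$. Put $u=f_S$, $u'=f_{S'}$ and
\[
s=\|u-u'\|,\qquad z_i'=y_iK(x_i',\cdot),\qquad g_i=\rho'(\ip{u'}{z_i'})\,z_i' .
\]
Optimality gives $\sum_ig_i+2\lambda mu'=0$ and $L_S(u)-L_S(u')\le-\lambda s^2$. In the latter inequality, bound the losses of $u$ with $i\notin D$ from below by their tangents at $u'$. We obtain
\begin{equation}\label{eq:basic}
2\lambda ms^2\le\sum_{i\in D}\ip{g_i}{u-u'}+\sum_{i\in D}\big[\rho(\ip{u'}{z_i})-\rho(\ip u{z_i})\big].
\end{equation}

For the first sum, let $\Xi=\sum_i(\mathbf 1_{i\in D}-p_i)g_i$. Given $S'$ this is a martingale, by Lemma~\ref{lem:coupling}(b). Hence $\E\|\Xi\|^2\le\sum_i\E p_i\le2\sqrt{m\kappa}$. We have $\ip{g_i}{u-u'}\le s$ for all $i$. For $i\notin D$, convexity and positivity of $\rho$ also give $\ip{g_i}{u-u'}\le\rho(\ip u{z_i})$. By \eqref{eq:apriori}, $\sum_i\ip{g_i}{u-u'}_+^2\le2ms+|D|s^2$. The first sum in \eqref{eq:basic} is therefore at most
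\[
s\|\Xi\|+\Big(\sum_ip_i^2\Big)^{1/2}\Big(\sqrt{2ms}+s\sqrt{|D|}\Big).
\]

Each term of the second sum is at most $\min\{s,\rho(\ip{u'}{z_i})\}$. If $s\ge t$, that sum is thus at most $(s/t)G$, where
\[
G=\sum_{i\in D}\psi_i(x_i),\qquad\psi_i(x)=\min\{t,\ell_i(u',x)\}.
\]
Choose $C_1$ so that the event $\mathcal E=\{\mathcal R(u')\le C_1\}$ has probability at least $0.95$. It depends only on $S'$, and on it $\int\psi_i^2d\mu_i\le C_1t$.

For $h\ge1$ we have $h-1\le\sqrt2\,(h-1)/\sqrt h+2(h-1)^2/h$, as one sees by separating $h\le2$ from $h>2$. So on $\mathcal E$,
\[
\tau_i\nu_i^+\psi_i\le\sqrt{2C_1tk_i}+2tk_i .
\]
The right side is $\G_{i-1}$-measurable, and $\E[p_i\mid\G_{i-1}]=\tau_i$. Lemma~\ref{lem:coupling}(b) and (d) now give
\[
\E[G\mathbf 1_{\mathcal E}]=\sum_i\E[\mathbf 1_{\mathcal E}\,p_i\,\nu_i^+\psi_i]\le\sum_i\E\big[\sqrt{2C_1tk_i}+2tk_i\big]\le C(\sqrt{tm\kappa}+t\kappa).
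\]

Apply Markov's inequality at level $0.05$ to each of $\|\Xi\|^2$, $\sum_ip_i^2$, $|D|$ and $G\mathbf 1_{\mathcal E}$. With probability at least $3/4$, either $s<t$ or
\[
\lambda ms^2\le C\kappa s\big(m^{1/4}+\sqrt{m/t}\big).
\]
Here we used $\sqrt{ms}\le s\sqrt{m/t}$ for $s\ge t$. Since $t\le Cm^{1/3}$, we have $m^{1/4}\le C\sqrt{m/t}$. Also $\sqrt{m/t}=\lambda mt$. Hence $s\le C_2\kappa t$ with probability at least $3/4$.

Let $F_0$ be a median of $F$ under $\mu$. With probability at least $1/4$, both $F(S')\le F_0$ and $s\le C_2\kappa t$ hold. Since $S\in\mathcal A$ almost surely, $\mathcal A$ cannot be the event $\{F>F_0+C_2\kappa t\}$. The lower tail is symmetric. Thus $\mu(|F-F_0|>C_2\kappa t)\le2e^{-\kappa}$ for all $\kappa\ge1$, which proves Step 1.

\medskip\noindent\emph{Step 2: the logarithm.}
Now let $S\sim\mu$ and $a_j=\ip{f_S}{z_j}$. Let $f_S+e_i$ be the minimizer after term $i$ is deleted, so that $\|e_i\|\le\eta$. Subtracting the two stationarity equations gives
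\[
H_ie_i=\rho'(a_i+\ip{e_i}{z_i})\,z_i,\qquad
H_i=2\lambda mI+\sum_j\Big(\int_0^1\rho''(a_j+\theta\ip{e_i}{z_j})\,d\theta\Big)z_j\otimes z_j .
\]
Let $H=2\lambda mI+\sum_j\rho''(a_j)z_j\otimes z_j$. Both $\log\rho''$ and $\log|\rho'|$ are $1$-Lipschitz. Hence $e^{-\eta}H\preceq H_i\preceq e^\eta H$, and $\|H_i^{-1}-H^{-1}\|\le(e^\eta-1)\eta\le C\eta^2$. With $v=H^{-1}w$, it follows that
\[
\sum_i\ip w{e_i}^2\le C\sum_i\rho'(a_i)^2\ip v{z_i}^2+Cm\eta^4 .
\]
Put $b=\frac12\log(1/\lambda)$. Since $\rho'(a)^2=e^{-a}\rho''(a)$, the indices with $a_i\ge-b$ contribute at most $e^b\ip v{Hv}\le\eta/\sqrt\lambda$ to the sum on the right. By \eqref{eq:apriori} there are at most $2m/b$ other indices, and each contributes at most $\eta^2$. The Efron--Stein inequality gives
\[
\Var F\le\frac C{\lambda^2m}\Big(\frac1{\log(1/\lambda)}+\frac1{(\lambda m)^2}\Big).
\]
If $(\lambda m)^2\ge\log(1/\lambda)$, this and Step 1 give $\Var F\le CV$. Otherwise $\lambda^2m\le\lambda\sqrt{\log(1/\lambda)}\le C\log^{-3}(1/\lambda)$. In that case $t^2\le CV$, and Step 1 suffices.

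\medskip\noindent\emph{Step 3: the sample average.}
We have $\KLh=\ip{w_m}{f_S}$ with $w_m=\frac1m\sum_{i\le m}z_i$. Take $w=\E w_m$. By \eqref{eq:apriori}, $\E\ip{w_m-w}{f_S}^2\le2/(\lambda m)\le2V$.
\end{proof}

\section{Tightness of the Variance Bounds}\label{sec:lower}

\subsection{Convex Families of Kernels}

In the next example, the discriminator can overfit many small cells only by also shifting its value on one large cell. The shift records how many cells were overfitted, and it greatly amplifies the fluctuation of that number.

\begin{theorem}\label{thm:convexlow}
Fix $\alpha\in(2,\infty]$ and a dimension $n\ge1$. For all large $m$ there are a convex family $\K$ of smooth kernels on $[0,1]^n$ and distributions $P,Q$ with densities and $1/3\le dP/dQ\le3$, such that the following holds. For $\F=\{\|f\|_\K\le1\}$ and $\Omega=\lambda\|\cdot\|_\K^2$, with any $\lambda\in[0,1/200]$,
\[
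\Var\KLh\ge c\,m^{-1/2-1/\alpha}.
\]
The class satisfies A1 with $M=1$. If $\alpha<\infty$, then $\log\mathcal N(\eta)\le3\eta^{-\alpha}$. If $\alpha=n$, the feature maps are Lipschitz with a constant depending only on $n$.
\end{theorem}

\begin{proof}
Set $(N,r)=(m,m^{-1/\alpha})$ if $\alpha<\infty$, and $(N,r)=(m^2,1/200)$ if $\alpha=\infty$. In both cases $r\sqrt m\to\infty$, and $r\le1/200$ for large $m$.

\medskip\noindent\emph{The distributions.}
Take disjoint cubes indexed by $0,\star,\circ,1,\dots,N$. The first three have fixed size, and the others have side of order $N^{-1/n}$. Call the concentric cube of half the side a \emph{cell}. Let $\chi_j$ be a smooth bump with values in $[0,1]$, supported in cube $j$ and equal to $1$ on cell $j$, obtained by scaling one fixed bump. Both distributions are uniform within each cell, with these masses:
\[
\begin{array}{c|cccc}
 & 0 & \star & \circ & 1\le j\le N\\\hline
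P & 1/4 & 3/8 & 1/8 & 1/(4N)\\
Q & 1/4 & 1/8 & 3/8 & 1/(4N)
\end{array}
\]
Let $n_j^+$ and $n_j^-$ count the samples of $P$ and of $Q$ in cell $j$. Put
\[
J^*=\{1\le j\le N:n_j^+>n_j^-\},\qquad Z=(|J^*|-\E|J^*|)/\sqrt m .
\]
For $i\le m$, let $I_i$ indicate that $x_i$ lies in a small cell. Adding a sample of $P$ to a small cell never decreases $|J^*|$. It increases $|J^*|$ if the cell was empty, which has probability at least $1/2$. So $\operatorname{Cov}(|J^*|,I_i)\ge3/32$. Since $\Var\sum_iI_i=3m/16$, Cauchy--Schwarz gives $\Var Z\ge3/64$.

Changing one sample changes $|J^*|$ by at most $1$. The bounded differences inequality therefore gives $\Pr(|Z|>x)\le2e^{-x^2}$. Let $[\cdot]_b$ denote clipping to $[-b,b]$. Then $\Var[Z]_b\ge1/50$ for a suitable absolute constant $b$.

\medskip\noindent\emph{The kernels.}
Let $\beta=(r/(16b\sqrt m))^{1/2}$. For $J\subset\{1,\dots,N\}$ with $|J|\le m$, define
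\[
f_J=t_J\chi_0+v_J\chi_\star+r\sum_{j\in J}\chi_j,\qquad
t_J=\beta\Big[\frac{|J|-\E|J^*|}{\sqrt m}\Big]_b,\qquad
v_J=\log\frac53-\frac{4r|J|}m .
\]
Let $\K$ consist of the kernels $\sum_J\pi_Jf_J(x)f_J(x')$, where $\pi$ is a probability vector. Since $\min_\pi\sum_Jc_J^2/\pi_J=(\sum_J|c_J|)^2$, we have
\[
\|f\|_\K=\min\Big\{\sum_J|c_J|:f=\sum_Jc_Jf_J\Big\}.
\]
The bump coefficients of a member of $\F$ lie in $[-1,1]^2\times[-r,r]^N$. So $\mathcal N(\eta)\le\lceil1/\eta\rceil^2\lceil r/\eta\rceil^N$. Using $\log\lceil x\rceil\le x^\alpha$ and $Nr^\alpha=1$, we get the entropy bound. If $\alpha=n$, each $f_J$ is $C_n$-Lipschitz, and hence so is each feature map $(\sqrt{\pi_J}f_J)_J$.

\medskip\noindent\emph{The minimizer.}
Note that $|J^*|\le m$. We claim that $f_{J^*}$ minimizes $L_S$ on the event
\[
\max_{1\le j\le N}(n_j^++n_j^-)\le\frac1{4r},\qquad
|n_0^+-n_0^-|\le\frac{r\sqrt m}{16\beta},\qquad
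\Big|\frac{n_\star^+}m-\frac38\Big|+\Big|\frac{n_\star^-}m-\frac18\Big|\le\frac1{100}.
\]
This event has probability tending to $1$. For the first condition, the probability that some small cell holds at least $k$ points is at most $N(m/2N)^k/k!$. For the other two, use Chebyshev's inequality and $r/\beta\to\infty$.

The derivative of $\sum_i\ell_i(f,x_i)$ at $f_{J^*}$ is the linear functional $\Lambda(f)=\sum_jg_jf(j)$. Here $f(j)$ is the value on cell $j$, and
\[
g_j=\tfrac12(n_j^--n_j^+)+(n_j^++n_j^-)\big(\sigma(f_{J^*}(j))-\tfrac12\big).
\]
We have $|\sigma'|\le1/4$ and $\sigma(\log\frac53)=5/8$. On our event it follows that
\[
\Big|g_j-\frac{n_j^--n_j^+}2\Big|\le\frac1{16}\quad(1\le j\le N),\qquad
\Big|\frac{g_\star}m+\frac1{16}\Big|\le\frac1{100}+\frac r2\le\frac1{64},
\]
\[
\frac{\beta|g_0|}{\sqrt m}\le\frac r{32}+\frac{b\beta^2\sqrt m}2=\frac r{16}.
\]
Thus $g_j-4g_\star/m$ is within $1/8$ of $\frac12(n_j^--n_j^+)+\frac14$. It is at most $-1/8$ for $j\in J^*$ and at least $1/8$ for the other small cells. Also $|t_J-t_{J^*}|\le\beta|J\triangle J^*|/\sqrt m$. For every $J$, therefore,
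\begin{align*}
\Lambda(f_J)-\Lambda(f_{J^*})
&=r\sum_{j=1}^N\Big(g_j-\frac{4g_\star}m\Big)(\mathbf 1_{j\in J}-\mathbf 1_{j\in J^*})+g_0(t_J-t_{J^*})\\
&\ge\Big(\frac r8-\frac r{16}\Big)|J\triangle J^*|\ge0 .
\end{align*}
Moreover $v_J\ge0.49$ and $\sum_{j=1}^N|g_j|\le2m$. So for large $m$,
\[
\Lambda(f_J)\le-\tfrac3{64}(0.49)m+2rm+br\sqrt m/16\le-m/100 .
\]
Put $\Gamma=-\Lambda(f_{J^*})\ge m/100$. We have shown that $|\Lambda(f_J)|\le\Gamma$ for all $J$, so $\Lambda(f)\ge-\Gamma\|f\|_\K$. By convexity of the loss, every $f\in\F$ satisfies
\[
m\big(L_S(f)-L_S(f_{J^*})\big)\ge(1-\|f\|_\K)(\Gamma-2\lambda m)\ge0 .
\]
This proves the claim.

\medskip\noindent\emph{The variance.}
On the same event, $\KLh=\frac\beta4[Z]_b+Y$, where
\[
Y=\Big(\frac{n_0^+}m-\frac14\Big)t_{J^*}+\frac{n_\star^+}mv_{J^*}+\frac rm\sum_{j\in J^*}n_j^+ .
\]
We define $Y$ by this formula for every sample. Its first term has second moment $O(1/m)$. Deleting $x_i$ changes the other two terms by at most $C(1+N_i)/m$. Here $N_i$ counts the other points in the small cell containing $x_i$, and is zero if $x_i$ is in a large cell. Since $\E N_i^2\le1$, the Efron--Stein inequality gives $\Var Y=O(1/m)$.

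As $\beta\sqrt m\to\infty$, the variable $Z'=4(\KLh-\E Y)/\beta$ satisfies $Z'-[Z]_b\to0$ in probability. Clipping does not increase variance, so $\Var Z'\ge\Var[Z']_b\ge1/50-o(1)$. Hence $\Var\KLh\ge c\beta^2\ge c'r/\sqrt m$.
\end{proof}

\subsection{A Single Kernel}

Both remaining examples use three points and the linear kernel $x^Tx'$ on the unit disc of $\mathbb R^2$. Take linearly independent unit vectors $\xi_1,\xi_2$ and a number $T\ge1$, and put $\xi_0=-(\xi_1+\xi_2)/(2T)$. Let $P=\delta_{\xi_1}$, and let $Q$ be supported on the three points, with empirical frequencies $\omega_0,\omega_1,\omega_2$. In the coordinates $u_j=f(\xi_j)$ we have $\KLh=u_1$, and the loss is
\[
\Phi(u)=\rho(u_1)+\omega_1\rho(-u_1)+\omega_2\rho(-u_2)+\omega_0\,\rho\Big(\frac{u_1+u_2}{2T}\Big).
\]
Most of the mass of $Q$ will be at $\xi_0$, which forces $u_1+u_2$ to be of order $T$. The few samples of $Q$ at $\xi_1$ and $\xi_2$ are then badly misclassified. They pull on $u_1-u_2$ but supply almost no curvature.

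\begin{lemma}\label{lem:slope}
Let $u$ minimize $\Phi(u)+\lambda|u|^2$, where either $\lambda>0$, or $\lambda=0$ and $\omega_2>0$. Vary $d=\omega_2-\omega_1$ with $\omega_0$ fixed. Wherever $u_1,u_2\ge a\ge0$,
\[
\frac{\partial u_1}{\partial d}\ge\frac1{8(\lambda+e^{-a})}.
\]
\end{lemma}

\begin{proof}
Put
\[
A_0=\frac{\omega_0}{4T^2}\rho''\Big(\frac{u_1+u_2}{2T}\Big),\qquad A_1=2\lambda+(1+\omega_1)\rho''(u_1),\qquad A_2=2\lambda+\omega_2\rho''(u_2).
\]
The Hessian is positive definite, so we may differentiate the stationarity equations in $d$:
\[
A_1\dot u_1+A_0(\dot u_1+\dot u_2)=\tfrac12\sigma(u_1),\qquad A_2\dot u_2+A_0(\dot u_1+\dot u_2)=-\tfrac12\sigma(u_2).
\]
Solving, and using $\sigma(u_j)\ge1/2$, gives
\[
\dot u_1=\frac{(A_2+A_0)\sigma(u_1)+A_0\sigma(u_2)}{2\,(A_1A_2+A_0(A_1+A_2))}\ge\frac1{4\max(A_1,A_2)} .
\]
Finally, $A_1,A_2\le2\lambda+2e^{-a}$.
\end{proof}

\begin{theorem}\label{thm:ridgelow}
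For each $\lambda_0>0$ there is $\lambda_*>0$ with the following property. Whenever $\lambda_0/m\le\lambda\le\lambda_*$, there is a pair $P\ll Q$ on three points of the unit disc for which the estimator in A2, with the linear kernel, has $\Var\KLh\ge cV(\lambda,m)$.
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2$ be orthonormal, so that the penalty is $\lambda|u|^2$. Set
\[
T=\max\{4\log(1/\lambda),(\lambda^2m)^{-1/3}\},\qquad Q(\xi_1)=Q(\xi_2)=\frac1{32T}.
\]
Since $(\lambda^2m)^{-1/3}\le(\lambda_0\lambda)^{-1/3}$, both $\lambda T^2$ and $T/m$ are as small as we wish once $\lambda_*$ is small.

We claim that $u_1,u_2\ge\log(1/\lambda)$ whenever $\omega_1+\omega_2\le1/(8T)$ and $|d|\le\lambda T$. Using $\rho(-t)=t+\rho(t)$, write the objective as $(1+\omega_1)\rho(u_1)+\omega_2\rho(u_2)$ plus
\[
\omega_1u_1+\omega_2u_2+\omega_0\,\rho\Big(\frac{u_1+u_2}{2T}\Big)+\lambda|u|^2 .
\]
Let $\tilde u$ minimize this last expression, and put $\tilde a=(\tilde u_1+\tilde u_2)/(2T)$. Stationarity gives
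\[
\tilde u_1-\tilde u_2=\frac d{2\lambda},\qquad T(\omega_1+\omega_2)+4\lambda T^2\tilde a=\omega_0\,\sigma(-\tilde a).
\]
If $\tilde a\le1$, the left side of the second equation is at most $3/16$, while the right side is at least $\frac78\sigma(-1)>3/16$. So $\tilde a>1$, and $\tilde u_j\ge T-|d|/(4\lambda)\ge3T/4$. The gradient of the full objective at $\tilde u$ thus has norm at most $3e^{-3T/4}\le3\lambda^3$. Strong convexity gives $|u-\tilde u|\le3\lambda^2/2$, and the claim follows. By Lemma~\ref{lem:slope}, $\partial u_1/\partial d\ge1/(16\lambda)$ throughout this range.

The variable $d$ has mean zero and standard deviation $\varsigma=1/(4\sqrt{Tm})$. Since $T^3\ge1/(\lambda^2m)$, we have $4\varsigma\le\lambda T$. Consider the event
\[
\varsigma\le|d|\le4\varsigma,\qquad\omega_1+\omega_2\le1/(8T).
\]
By the Berry--Esseen theorem and Chebyshev's inequality, its probability is at least $0.31-C\sqrt{T/m}\ge1/4$.

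Form $\bar S$ by exchanging $\xi_1$ and $\xi_2$ in the sample from $Q$. It has the same law as $S$, and it has $-d$ in place of $d$. On the event above, $|\KLh(S)-\KLh(\bar S)|\ge\varsigma/(8\lambda)$. Therefore
\[
4\Var\KLh\ge\E\big(\KLh(S)-\KLh(\bar S)\big)^2\ge\frac c{\lambda^2mT}\ge\frac c4\,V(\lambda,m).\qedhere
\]
\end{proof}

The same three points show that the term $e^{2M}/m$ in Theorem~\ref{thm:convex} is sharp in $m$, and sharp in $M$ up to one factor of $M$.

\begin{proposition}\label{prop:exp}
Let $R\ge2$ and $\lambda_0\ge0$. Let $\F$ be the ball of radius $R$ for the linear kernel on the unit disc, and let $\Omega(f)=\lambda_0\|f\|^2/m$. There is a pair $P\ll Q$, independent of $m$, with
\[
\liminf_{m\to\infty}m\Var\KLh\ge c\,e^{2R}/R .
\]
\end{proposition}

\begin{proof}
Take $T=R-1$ and $\xi_{1,2}=(\cos\vartheta,\pm\sin\vartheta)$, where $\cos\vartheta=T/(T+\frac12)$. Define the probabilities $Q_j=Q(\xi_j)$ by
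\[
Q_2=\frac{Q_0\,\sigma(-1)}{2T\sigma(T)},\qquad Q_1=Q_2+e^{-T},\qquad Q_0+Q_1+Q_2=1 .
\]
Then $Q_1\ge Q_2\ge c/T$. At $\omega=Q$, the point $u=(T,T)$ is stationary for $\Phi$. The corresponding function has norm $T+\frac12<R$, so the constraint is inactive.

By the implicit function theorem, $u_1$ is a smooth function of $\omega_1$, $\omega_2$ and the penalty coefficient near $(Q_1,Q_2,0)$. Let $\psi(\xi_j)=\partial u_1/\partial\omega_j$ at that point for $j=1,2$, and let $\psi(\xi_0)=0$. By the delta method, $\sqrt m(\KLh-T)$ converges in law to a centered Gaussian with variance $\Var_Q\psi$. Lemma~\ref{lem:slope} gives $\psi(\xi_2)-\psi(\xi_1)\ge e^T/4$, so $\Var_Q\psi\ge\frac12Q_2(e^T/4)^2$. Variance is lower semicontinuous under convergence in law, which completes the proof.
\end{proof}

This class has $M=R$ and $\mathcal N(\eta)\le(3R/\eta)^2$ for $\eta\le R$. Theorem~\ref{thm:convex} therefore bounds its variance by $Ce^{2R}/m$. Its entropy is $O(\eta^{-\alpha})$ for every $\alpha>0$, so it also supplies the lower bound for $\alpha<2$ in Table~\ref{tab}.

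\section{Limitations, Discussion and Conclusion}

\paragraph{Limitations:} We study the sampling variance of exact minimizers. We do not treat bias, optimization noise, or the Monte Carlo approximation of the integral over $w$. Networks of fixed width need not give a convex family, so Theorem~\ref{thm:convex} does not apply to them directly.

The lower bounds are worst-case statements. In our examples the true log ratio lies outside the class, which the variance analysis of \cite{gmd} permits but their consistency theorem does not. The distributions in Theorems~\ref{thm:convexlow} and~\ref{thm:ridgelow}, and the kernels in Theorem~\ref{thm:convexlow}, depend on $m$. At $\alpha=2$ our bounds differ by a factor of $\log m$, and we do not cover penalties of smaller order than $1/m$ under A2.

\paragraph{Discussion and Conclusion:} For bounded convex classes with $\alpha<2$, the variance bound of \cite{gmd} improves from $m^{-2/(2+\alpha)}$ to the optimal order $1/m$, and no Gaussian hypothesis is needed. The constant must in general be exponential in the RKHS radius. For richer convex classes the worst-case order is $m^{-1/2-1/\alpha}$. Without convexity, two kernels of rank one are enough to keep the variance from vanishing.

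When one kernel is controlled by the penalty alone, Theorems~\ref{thm:ridge} and~\ref{thm:ridgelow} give the worst-case variance up to constants for $\lambda_0/m\le\lambda\le\lambda_*$. In this range it tends to zero exactly when $\lambda^2m\log(1/\lambda)\to\infty$, that is, when $\lambda\sqrt{m\log m}\to\infty$. The schedule $\lambda_0/m$ is far below this threshold, and it allows a standard deviation of order $m^{1/3}$. A distribution-free guarantee at that schedule must come from further restrictions, such as a hard bound on the norm together with convexity of the class.

\end{document}
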